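\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Short Proof of the Fluid Limit for\\ Shortest Job First with Aging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Shadmi's fluid limit theorem for the non-preemptive single server queue under shortest job first with aging (SJFA). Priority values follow an ordinary differential equation whose right-hand side is continuous, and Lipschitz in the priority value. The scaled arriving work and service capacity are assumed to have continuous limits, the former without atoms. The proof uses one busy period estimate and needs neither a change of coordinates nor the measure-valued Skorokhod map. When the limiting data are deterministic, it also bounds the error of the fluid approximation by six times the error in the data, in the uniform Kolmogorov distance.

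\medskip
\noindent{\bf AMS subject classifications:} 60K25, 60G57, 68M20

\medskip
\noindent{\bf Keywords:} fluid limits, shortest job first, aging, measure-valued processes, busy periods
\end{abstract}

\section{Introduction}

Serving short jobs first keeps queues short (\cite{schrage}), but a long job may then wait indefinitely. Aging is a common remedy. The priority value of a job starts at its size and drifts downwards while it waits, and the server selects the job with the lowest value. In linear aging the value decreases at a constant rate, and in exponential aging at a rate proportional to the value itself. Both are instances of aging by an ordinary differential equation common to all jobs, which is the setting of this paper.

Without aging, scaling limits of size based policies are well developed. For shortest remaining processing time (SRPT), fluid limits were obtained in \cite{dgp} and diffusion limits in \cite{gkp}. Gromoll and Keutel \cite{gk} showed by a pathwise comparison that the non-preemptive policy, shortest job first (SJF), has the same fluid limit. Atar, Biswas, Kaspi and Ramanan \cite{abkr} treated both policies with time-varying data. Their tool is the measure-valued Skorokhod map, which applies the one-dimensional reflection map to the work below each priority level.

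The fluid limit with aging is due to Shadmi \cite[Theorem 1]{shadmi}, and his is the only proof we know of. It changes coordinates so that priorities become constant in time, and shows that this change and its inverse are continuous maps of measure-valued paths. It then represents the transformed queue as the solution of a measure-valued Skorokhod problem, and appeals to the existence and uniqueness theory for that problem and to the convergence theorem for SJF (\cite[Proposition 2.8 and Theorem 5.13]{abkr}).

Our aim is to prove the theorem without any of these steps. The jobs below a given aging trajectory have priority over all the others at all times. During one of their busy periods, the server therefore works on at most one other job. So the limit formula already holds \emph{before} passing to the limit, up to twice the size of the largest job. We compare the data with their limit in the Kolmogorov distance, which does two things at once. The formula is Lipschitz in this distance whatever the aging rule. The largest job is also controlled by it, because every job is an atom of the arrival measure and the limit has no atoms. The result is an explicit inequality, from which the theorem follows.

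The ingredients are classical. Looking back to the start of a busy period is the usual derivation of Reich's formula \cite{reich}, and the allowance of one job for non-preemption is standard in network calculus (\cite[Chapter 1]{lbt}). Reflection at each priority level is the idea of \cite{abkr}, and comparisons with the queue fed only by the jobs below a level are used for SRPT in \cite{bbp}. The use of non-crossing trajectories and the limit formula come from \cite{shadmi}. What we add is the observation that these ideas and P\'olya's theorem on uniform convergence give the whole theorem, with an error bound. As in \cite{shadmi}, aging rules with crossing trajectories are not covered.

The model and the theorem are in \S2, the proof is in \S3, and \S4 contains two examples.

\subsection*{Notation}
Write $\M$ for the finite Borel measures on $\R$ with the L\'evy metric, which is complete and metrizes weak convergence, and $\M_0$ for those without atoms. The spaces $\D$ and $\D_\M$ consist of the c\`adl\`ag paths on $\R_+$ with values in $\R$ and in $\M$, and carry the $J_1$ topology. Locally uniform convergence implies $J_1$ convergence, and the converse holds when the limit is continuous. The continuous $\M_0$-valued paths form $\C_{\M_0}$, and the continuous non-decreasing $\R_+$-valued paths form $\C^\uparrow$. We read $\lambda(-\infty,\infty]$ as $\lambda(\R)$. The Kolmogorov distance
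\[
\norm{\lambda-\lambda'}=\sup_{-\infty<x\le\infty}\big|\lambda(-\infty,x]-\lambda'(-\infty,x]\big|
\]
dominates the L\'evy metric. For measure-valued paths put $\norm{\nu-\nu'}_T=\sup_{t\le T}\norm{\nu_t-\nu'_t}$. For real paths, $\norm{\cdot}_T$ is the supremum norm on $[0,T]$.

\section{SJFA}
\subsection{Queueing model}

We use the model of \cite{shadmi}. Priority values evolve by the aging rule
\begin{equation}\label{eq:ode}
\frac{dg}{ds}=f(g,s),\qquad s\in\R_+ .
\end{equation}
Under Assumption \ref{ass} below, each $(x,t)\in\R\times\R_+$ lies on exactly one solution $g_{(x,t)}:\R_+\to\R$, the one with $g_{(x,t)}(t)=x$. We set $g_{(\infty,t)}\equiv\infty$.

In the $N$-th system, job $i$ arrives at time $\tau_i^N\ge0$ and brings work $S_i^N>0$. The total work arriving in a bounded time interval is finite. The priority value of the job follows the solution $g_i^N$ of \eqref{eq:ode} with $g_i^N(\tau_i^N)=S_i^N$, also after the job has left. The jobs present initially, including one that may be in service, have $\tau_i^N=0$, and $S_i^N$ is the work they still require. Their initial priority values may be arbitrary.

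The server works at rate $m^N(s)\ge0$ when busy, so its capacity up to time $t$ is $\mu^N(t)=\int_0^tm^N(s)\,ds<\infty$. The part of this capacity lost to idleness is $\iota^N(t)$. Jobs are served one at a time and without interruption. Job $i$ occupies the server during $[\sigma_i^N,\theta_i^N)$, where $\sigma_i^N\ge\tau_i^N$, and departs at the time $\theta_i^N$ when it has received $S_i^N$ units of work. These times may be infinite.

Call job $i$ \emph{pending} at time $s$ if $\tau_i^N<s<\theta_i^N$. We use two properties of SJFA:
\begin{itemize}
\item[(P1)] the server is busy whenever some job is pending;
\item[(P2)] if job $j$ enters service at time $s$, then $g_j^N(s)\le g_i^N(s)$ for every job $i$ pending at $s$.
\end{itemize}
Both hold however ties are broken and simultaneous events are ordered. They do not restrict the choice of the job in service at time $0$.

The arrived, departed and present work are recorded, by current priority value, in the $\D_\M$-valued processes
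\begin{align*}
\alpha_t^N(-\infty,x]&=\sum_i S_i^N\ind{\tau_i^N\le t}\ind{g_i^N(t)\le x},\\
\beta_t^N(-\infty,x]&=\sum_i S_i^N\ind{\theta_i^N\le t}\ind{g_i^N(t)\le x},\qquad \xi_t^N=\alpha_t^N-\beta_t^N .
\end{align*}
A bar denotes fluid scaling: $\bar\alpha^N=\alpha^N/N$, and likewise for the other processes.

\subsection{Main result}

\begin{assumption}\label{ass}
The function $f:\R\times\R_+\to\R$ is continuous, and there is $L>0$ such that $|f(x_1,t)-f(x_2,t)|\le L|x_1-x_2|$ for all $x_1,x_2\in\R$ and $t\ge0$.
\end{assumption}

By the Picard--Lindel\"of theorem, this gives the global existence and uniqueness of solutions mentioned above. In particular, distinct solutions never meet. Being continuous, they keep their order for all time.

For data $(\alpha,\mu)$, $t\ge0$ and $-\infty<x\le\infty$, define
\begin{equation}\label{eq:R}
R(t,x)=\sup_{s\in[0,t]}\Big(\mu(s)-\alpha_s\big(-\infty,g_{(x,t)}(s)\big]\Big)^+ .
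\end{equation}

\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold, and suppose that $(\bar\alpha^N,\bar\mu^N)\Rightarrow(\alpha,\mu)$, where the limit, possibly random, takes values in $\C_{\M_0}\times\C^\uparrow$. Then $(\bar\xi^N,\bar\beta^N,\bar\iota^N)\Rightarrow(\xi,\beta,\iota)$, where for all $x\in\R$ and $t\ge0$
\begin{align}
\beta_t(x,\infty)+\iota(t)&=R(t,x),\label{eq:lim1}\\
\xi_t(-\infty,x]&=\alpha_t(-\infty,x]-\mu(t)+R(t,x).\label{eq:lim2}
\end{align}
If $(\alpha,\mu)$ is deterministic, then moreover, for all $N$ and $T$ and on every sample path,
\begin{equation}\label{eq:bound}
\max\big\{\norm{\bar\xi^N-\xi}_T,\norm{\bar\beta^N-\beta}_T,\norm{\bar\iota^N-\iota}_T\big\}
\le 6\big(\norm{\bar\alpha^N-\alpha}_T+\norm{\bar\mu^N-\mu}_T\big).
\end{equation}
\end{theorem}

Letting $x\to\infty$ in \eqref{eq:lim1} determines $\iota$, and then \eqref{eq:lim1} determines $\beta$. In \cite{shadmi} the limit is written in terms of $\Xi(t,x)=\alpha_t(-\infty,g_{(x,0)}(t)]$. The solution through $(g_{(x,t)}(0),0)$ is $g_{(x,t)}$, so
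\[
\Xi\big(s,g_{(x,t)}(0)\big)=\alpha_s\big(-\infty,g_{(x,t)}(s)\big],
\]
and \eqref{eq:lim1}--\eqref{eq:lim2} are exactly the formulas given there. The statement in \cite{shadmi} also asks that $\alpha$ be non-decreasing in time, and the model there has negative $f$ and service rates bounded away from zero. We need none of these.

\begin{remark}\label{rem}
In \cite{shadmi}, $\beta^N$ is defined by departure times, as here, while the balance equation counts a job from its entry into service. Theorem \ref{thm} holds as stated under either convention; see the end of the proof of Lemma \ref{lem:busy}. One may also record the job in service at time $0$ by its original size, or leave it out. This does not affect the limit if its scaled size tends to zero in probability. That is automatic when the job is recorded, since $\alpha_0$ has no atoms. Otherwise some such condition is needed, since an unrecorded job of order $N$ could block the server on the fluid scale.
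\end{remark}

\section{Proof}

Let $R^N$ be the function \eqref{eq:R} built from $(\alpha^N,\mu^N)$, and let $\Delta^N(t)=\sup\{S_i^N:\tau_i^N\le t\}$, with $\sup\emptyset=0$. The proof rests on two lemmas, which follow it and are independent of it. Lemma \ref{lem:busy} expresses $\beta^N$ and $\iota^N$ through $R^N$, with an error of at most $2\Delta^N$. Lemma \ref{lem:polya} turns convergence of the data into convergence in $\norm{\cdot}_T$.

\begin{proof}[Proof of Theorem \ref{thm}]
\emph{Step 1: an inequality.}
Fix any pair $(\alpha,\mu)\in\C_{\M_0}\times\C^\uparrow$, and for $-\infty<x\le\infty$ put
\begin{equation}\label{eq:bq}
b(t,x)=\mu(t)-R(t,x),\quad q(t,x)=\alpha_t(-\infty,x]-b(t,x),\quad \iota(t)=R(t,\infty).
\end{equation}
Take any $N$, any $T$ and any sample path, and let
\[
\varepsilon=\norm{\bar\alpha^N-\alpha}_T,\qquad \delta=\norm{\bar\mu^N-\mu}_T .
\]
It is immediate from \eqref{eq:R} that $|\bar R^N(t,x)-R(t,x)|\le\varepsilon+\delta$ for $t\le T$ and all $x$. A job with $\tau_i^N\le T$ gives $\bar\alpha_T^N$ an atom of mass at least $S_i^N/N$. Since $\alpha_T$ has no atoms and the two distribution functions differ by at most $\varepsilon$, this mass is at most $2\varepsilon$. Thus $\bar\Delta^N(T)\le2\varepsilon$. Lemma \ref{lem:busy} and the identity $\xi^N=\alpha^N-\beta^N$ now give, for $t\le T$ and $-\infty<x\le\infty$,
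\begin{equation}\label{eq:est}
\begin{aligned}
|\bar\iota^N(t)-\iota(t)|&\le\varepsilon+\delta,\\
|\bar\beta_t^N(-\infty,x]-b(t,x)|&\le4\varepsilon+\delta+(\varepsilon+\delta)=5\varepsilon+2\delta,\\
|\bar\xi_t^N(-\infty,x]-q(t,x)|&\le6\varepsilon+2\delta .
\end{aligned}
\end{equation}

\emph{Step 2: convergence of paths.}
Call a sample path of any one of the systems a \emph{run}, with \emph{input} $(\bar\alpha^N,\bar\mu^N)$ and \emph{output} $(\bar\xi^N,\bar\beta^N,\bar\iota^N)$. Let $H$ be the set of pairs in $\C_{\M_0}\times\C^\uparrow$ that are limits of inputs. Take any sequence of runs whose inputs converge to some $(\alpha,\mu)\in H$. Along it, $\varepsilon\to0$ by Lemma \ref{lem:polya} and $\delta\to0$ because $\mu$ is continuous, for every $T$.

By \eqref{eq:est}, $b(t,\cdot)$ and $q(t,\cdot)$ are uniform limits on $(-\infty,\infty]$ of distribution functions. Hence they are the distribution functions of finite measures $\beta_t$ and $\xi_t$, with total masses $b(t,\infty)$ and $q(t,\infty)$. Again by \eqref{eq:est}, the outputs converge locally uniformly to
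\[
\Phi(\alpha,\mu):=(\xi,\beta,\iota),
\]
which is therefore c\`adl\`ag. Equation \eqref{eq:lim2} is the definition of $q$, and \eqref{eq:lim1} holds because
\[
\beta_t(x,\infty)+\iota(t)=b(t,\infty)-b(t,x)+R(t,\infty)=R(t,x).
\]
The expressions \eqref{eq:bq} are Lipschitz in $(\alpha,\mu)$ with respect to $\norm{\cdot}_T$. So by Lemma \ref{lem:polya} the map $\Phi$ is continuous on $H$, and in particular measurable.

\emph{Step 3: convergence in distribution.}
This is the usual proof of the mapping theorem (\cite[\S2]{billingsley}). It uses only the portmanteau theorem: $X^N\Rightarrow X$ if and only if $\limsup_N\PP(X^N\in G)\le\PP(X\in G)$ for all closed $G$.

Let $X^N$ and $Y^N$ be the random input and output of system $N$, and let $X$ be the limit of $X^N$. Taking for $G$ the closure of the set of all inputs shows that $X\in H$ almost surely. Now let $F$ be closed, and let $G$ be the closure of the set of inputs of those runs whose output is in $F$. By Step 2, $\Phi(G\cap H)\subset F$. Therefore
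\[
\limsup_N\PP(Y^N\in F)\le\limsup_N\PP(X^N\in G)\le\PP(X\in G)\le\PP(\Phi(X)\in F),
\]
that is, $Y^N\Rightarrow\Phi(X)$. For deterministic $X$, \eqref{eq:bound} follows from \eqref{eq:est}.
\end{proof}

\begin{lemma}\label{lem:busy}
Under Assumption \ref{ass}, for all $t\ge0$ and $-\infty<x\le\infty$,
\[
\iota^N(t)=R^N(t,\infty),\qquad
\big|\beta_t^N(-\infty,x]-\mu^N(t)+R^N(t,x)\big|\le2\Delta^N(t).
\]
\end{lemma}

\begin{proof}
Fix $t$ and $x$ and drop the index $N$. Call job $i$ \emph{urgent} if $g_i(t)\le x$. Since solutions keep their order, for every $s$ the urgent jobs are exactly those with $g_i(s)\le g_{(x,t)}(s)$. So at all times every urgent job has a strictly smaller priority value than every non-urgent job. Also, the urgent work that has arrived by time $s$ is $A(s)=\alpha_s(-\infty,g_{(x,t)}(s)]$, and so
\[
R(t,x)=\sup_{s\in[0,t]}\big(\mu(s)-A(s)\big)^+ .
\]
Let $D(s)$ be the work done on urgent jobs during $[0,s]$, and let $V=\mu-D$ be the rest of the capacity. We claim that
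\begin{equation}\label{eq:V}
R(t,x)\le V(t)\le R(t,x)+\Delta(t).
\end{equation}

The function $V$ is non-negative and non-decreasing, and $D\le A$. Thus $V(t)\ge V(s)\ge(\mu(s)-A(s))^+$ for all $s\le t$, which is the lower bound.

For the upper bound, let $u$ be the last time in $[0,t]$ at which no urgent job is pending. It exists because the set of such times is closed and contains $0$. Every urgent job that arrived before $u$ has departed by $u$, so $D(u)\ge A(u-)$, where $A(0-)=0$. As $\mu$ is continuous and $\mu(0)=0$,
\[
V(u)\le\mu(u)-A(u-)\le R(t,x).
\]
At each time in $(u,t]$ some urgent job is pending. By (P1) the server does not idle in this interval, and by (P2) it admits no non-urgent job. Hence $V$ can increase there only through work on a non-urgent job that was already in service at time $u$. There is at most one such job, so $V(t)-V(u)\le\Delta(t)$, and \eqref{eq:V} follows.

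If $x=\infty$, all jobs are urgent. Then $V=\iota$ and $V(t)=V(u)$, which gives $\iota(t)=R(t,\infty)$.

Finally, $\beta_t(-\infty,x]$ is the total size of the urgent jobs that have departed by time $t$. It differs from $D(t)=\mu(t)-V(t)$ only through the job in service at $t$, hence by at most $\Delta(t)$. This remains true if $\beta$ counts jobs from their entry into service. Combining it with \eqref{eq:V} completes the proof.
\end{proof}

\begin{lemma}\label{lem:polya}
If $\nu^n\to\nu$ in $\D_\M$ and $\nu\in\C_{\M_0}$, then $\norm{\nu^n-\nu}_T\to0$ for every $T$.
\end{lemma}

\begin{proof}
For single measures this is P\'olya's theorem. Indeed, the distribution function of $\lambda\in\M_0$ is uniformly continuous, with modulus $w$, say. If $\lambda'$ is at L\'evy distance less than $\eta$ from $\lambda$, then $\norm{\lambda'-\lambda}\le\eta+w(\eta)$.

If the lemma failed, there would be a subsequence and times $t_n\to t$ in $[0,T]$ along which $\norm{\nu^n_{t_n}-\nu_{t_n}}$ stays bounded away from zero. Since $\nu$ is continuous and $\nu^n\to\nu$ locally uniformly in the L\'evy metric, both $\nu^n_{t_n}$ and $\nu_{t_n}$ converge in $\M$ to $\nu_t\in\M_0$. By the first paragraph, both converge to $\nu_t$ in the Kolmogorov distance, a contradiction.
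\end{proof}

\section{Examples}

For linear aging, $f=-c$, the level in \eqref{eq:R} is $g_{(x,t)}(s)=x+c(t-s)$. For exponential aging, $f(g,s)=-\kappa g$, it is $g_{(x,t)}(s)=xe^{\kappa(t-s)}$. Several arrival patterns under these rules are worked out in \cite[\S4]{shadmi}. The examples below illustrate non-monotone data and the bound \eqref{eq:bound}.

\subsection*{Linear aging of an initial backlog}
Let $f=-1$ and $\mu(t)=t/2$. Suppose that $\alpha_0$ is Lebesgue measure on $[0,1]$ and that no more work arrives. Then $\alpha_t$ is Lebesgue measure on $[-t,1-t]$, which is not monotone in $t$. With $a=(x+t)^+\wedge1$ we have $\alpha_s(-\infty,x+t-s]=a$ for all $s$, so
\[
R(t,x)=(t/2-a)^+,\qquad \xi_t(-\infty,x]=(a-t/2)^+ .
\]
Thus $\xi_t$ is Lebesgue measure on $[-t/2,1-t]$ until the queue empties at $t=2$, and $\iota(t)=(t/2-1)^+$.

\subsection*{Poisson arrivals}
Take any aging rule satisfying Assumption \ref{ass}, and let $\bar\mu^N=\mu$ be deterministic. System $N$ starts empty and has Poisson arrivals of rate $N$. The sizes are i.i.d., independent of the arrival times, and distributed as a variable $S$ with an atomless law and $\E S^2<\infty$. The mean of $\bar\alpha^N$ is
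\[
\alpha_t(-\infty,x]=\int_0^t\E\big[S\,\ind{g_{(S,s)}(t)\le x}\big]\,ds .
\]
It is weakly continuous in $t$ by dominated convergence, and atomless because $z\mapsto g_{(z,s)}(t)$ is injective. Since solutions keep their order, $\norm{\bar\alpha^N_t-\alpha_t}=\sup_y|M(t,y)|$, where $M(t,y)$ is the centered version of the Poisson sum
\[
\frac1N\sum_iS_i^N\ind{\tau_i^N\le t}\ind{g_i^N(0)\le y}.
\]
The processes $M(\cdot,y)$ are martingales in a common filtration, so $\sup_y|M(\cdot,y)|$ is a submartingale. Also, $M(T,\cdot)$ has independent centered increments. Applying Doob's $L^2$ inequality in $t$ and then in $y$, as in \cite{wichura}, gives
\[
\E\norm{\bar\alpha^N-\alpha}_T^2\le4\,\E\sup_yM(T,y)^2\le16\sup_y\E M(T,y)^2\le\frac{16\,T\,\E S^2}{N}.
\]
So Theorem \ref{thm} applies, and \eqref{eq:bound} yields
\[
\E\norm{\bar\xi^N-\xi}_T\le24\sqrt{T\,\E S^2/N},
\]
with the same bound for $\beta$ and $\iota$. The constant does not depend on the aging rule.

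\end{document}
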